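\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\LA}{\mathcal{L}_A}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\title{Structured phase retrieval without a warm start:\\
Global convergence via dithered projected gradients}
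\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of a structured signal $x\in\R^n$ from $m\ll n$ Gaussian quadratic measurements. Soltanolkotabi proved that projected gradient descent on the amplitude loss succeeds with $m\gtrsim m_0$ measurements, where $m_0$ is the squared Gaussian width of the descent cone, provided that it starts within relative distance $1/15$ of $x$. We dispense with this warm start. Suppose the first $O(\log m)$ steps are dithered and projected onto a convex cone that contains $x$ and has squared width $d$. Then $m\gtrsim m_0+d$ measurements give linear convergence from any fixed direction whose correlation with $x$ exceeds a constant times $m^{-1/2}$. The constraint set may be nonconvex, and the data are never split. Consequently, phase retrieval under \emph{any} convex conic constraint can be solved from a random start with $m\gtrsim m_0$ measurements, which is optimal up to a constant. For $s$-sparse signals, the polynomial-time sample complexity drops from $s^2\log n$ to $s^2\log(2+n/s^2)$. We also prove that no method which accesses the prior through polynomially many projections can avoid the term $d$ in general.
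\end{abstract}

\section{Introduction}
Detectors in diffraction imaging record intensities and miss phases. The standard real-valued model of this situation asks for a signal $x\in\R^n\setminus\{0\}$ given
\begin{equation}\label{meas}
y_r=|\ip{a_r}{x}|^2,\qquad r=1,\dots,m.
\end{equation}
Throughout, the $a_r$ are independent $\mathcal N(0,I_n)$ vectors, which form the rows of a matrix $A$. Measurements are expensive, so one wants to use prior knowledge about $x$ to make $m$ much smaller than $n$.

Soltanolkotabi \cite{Sol} settled the local version of this problem. For any constraint set, projected gradient descent converges linearly to $x$ once $m$ exceeds a constant multiple of a geometric quantity $m_0$. For convex constraints, $m_0$ measurements would be needed even if the signs of $\ip{a_r}{x}$ were observed. However, his theorem assumes a starting point within $\|x\|/15$ of $\pm x$, and it does not say how to find one. This assumption is costly. The usual spectral initializer needs on the order of $n$ measurements, and its sparse versions need $s^2\log n$, whereas $m_0\asymp s\log(en/s)$.

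In this paper we determine the price of dropping the warm start. It is the squared Gaussian width $d$ of a convex cone known to contain the signal. We prove global convergence with $m\gtrsim m_0+d$, with no logarithmic loss, and a matching lower bound for projection-based methods. When the constraint set is itself a convex cone we have $d\le m_0$, so the warm start can be removed at no cost in sample complexity.

\section{Minimizing the amplitude loss from a cold start}
Let $\mathcal R$ be a regularizer, convex or not, whose sublevel set $\K=\{z:\mathcal R(z)\le\mathcal R(x)\}$ is closed. Indicator functions are allowed, so $\K$ can be any closed set containing $x$. Write $b_r=\sqrt{y_r}$, and let $\|\cdot\|$ be the Euclidean norm. The amplitude loss and its generalized gradient are
\[
\LA(z)=\frac1{2m}\sum_{r=1}^m\big(b_r-|\ip{a_r}{z}|\big)^2,\qquad
\nabla\LA(z)=\frac1m\sum_{r=1}^m\big(\ip{a_r}{z}-b_r\sgn\ip{a_r}{z}\big)a_r .
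\]
The Projected Wirtinger Flow (PWF) of \cite{Sol} is the iteration
\begin{equation}\label{pwf}
z_{\tau+1}=\Pc_\K\big(z_\tau-\nabla\LA(z_\tau)\big),
\end{equation}
where $\Pc_\K$ returns any nearest point of $\K$.

Two obstacles arise when the start has a small correlation $\rho$ with $x$. A gradient step gains only an amount of order $\rho$ in the direction of $x$, and projecting onto $\K$ may erase this gain. Moreover, uniform concentration controls the gradient only to accuracy $\sqrt{m_0/m}$, which may be far larger than $\rho$. We handle the first obstacle by projecting onto a convex cone during the early steps, and the second by adding noise.

\begin{definition}[Dithered PWF]
Let $\Q$ be a closed convex cone, $u\in\Q$ a unit vector, $\nu>0$, and $T\ge1$ an integer. Put
\[
\lambda=\Big(\frac1m\sum_{r=1}^m y_r\Big)^{1/2},\qquad \Ic=\{r:b_r\le\lambda/\nu\},\qquad z_0=\lambda u .
\]
For $0\le\tau<T$, draw fresh vectors $\gamma_\tau\sim\mathcal N(0,I_m)$ and $\xi_\tau\sim\mathcal N(0,I_n)$, and set
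\begin{equation}\label{dither}
\begin{aligned}
p_{\tau,r}&=\ip{a_r}{z_\tau}+\nu b_r\gamma_{\tau,r},\\
v_\tau&=z_\tau-\frac1m\sum_{r\in\Ic}\big(p_{\tau,r}-b_r\sgn p_{\tau,r}\big)a_r+\frac{\lambda}{\sqrt m}\xi_\tau,
\qquad z_{\tau+1}=\Pc_\Q(v_\tau).
\end{aligned}
\end{equation}
Then set $z_{T+1}=\Pc_\K(z_T)$, and use \eqref{pwf} for all $\tau>T$.
\end{definition}

Each step costs one product with $A$, one with $A^T$, and one projection. The parameter $\nu$ will be a numerical constant, and the updates use neither $\|x\|$ nor $\rho$.

\section{Measures for local and global statistical resources}
Let $\Bc^n$ be the Euclidean unit ball. The Gaussian width of a bounded set $\Tc\subset\R^n$ is $\omega(\Tc)=\E\sup_{q\in\Tc}\ip{g}{q}$, where $g\sim\mathcal N(0,I_n)$.

\begin{definition}[Local sample size \cite{Sol}]
Let $\Cc$ be a closed cone containing $\K-x$, for instance the smallest one. Set $m_0=\omega^2(\Cc\cap\Bc^n)$.
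\end{definition}

For convex $\K$ and the smallest $\Cc$, the number $m_0$ locates the threshold below which $Ax$ fails to determine $x$ within $\K$ \cite{ALMT}. It is therefore a lower bound for \eqref{meas} too.

\begin{definition}[Global sample size]
An \emph{enclosing cone} is a closed convex cone $\Q$ that contains $x$ and is chosen independently of $A$. Set $d=\omega^2(\Q\cap\Bc^n)$.
\end{definition}

We do not require $\K\subset\Q$. The letters $c,C$ denote positive numerical constants that may change from line to line.

\section{Enclosing cone examples}\label{examples}
\begin{itemize}
\item \textbf{Convex conic constraints.} If $\K$ is a convex cone, take $\Q=\K$. Since $x+\K\subset\K$, we have $\K\subset\Cc$, and so $d\le m_0$. This covers subspaces, nonnegativity, positive semidefiniteness, monotonicity, convexity, and their products and intersections. For example, consider $n$-pixel images with nondecreasing rows. If the rows of $x$ consist of $s$ constant runs in total, then $\K-x$ lies in a product of $s$ monotone cones. The formula for the monotone cone in \cite{ALMT} then gives $m_0\le s\log(en/s)$.

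\item \textbf{Any constraint with a weak anchor.} Suppose a unit vector $u_0$ obeys $\ip{u_0}{x}\ge\rho_0\|x\|>0$. Let
\begin{equation}\label{anchorcone}
\K'=\{z\in\K:\|z\|\le\|x\|,\ \ip{u_0}{z}\ge\rho_0\|x\|\},\qquad \Q=\R_+\conv\K' .
\end{equation}
Normalize $\|x\|=1$. Then $\Q\cap\Bc^n\subset[0,1/\rho_0]\cdot\conv\K'$ and $\K'\subset x+2(\Cc\cap\Bc^n)$. Hence $d\le(1+2\sqrt{m_0})^2/\rho_0^2$.

\item \textbf{Sparsity.} Let $\mathcal U_k$ be the set of unit vectors with exactly $k$ nonzero entries, each equal to $\pm k^{-1/2}$. For $u\in\mathcal U_k$ and $L\ge\sqrt k$, the polyhedral cone
\begin{equation}\label{sparsecone}
\Q_{u,L}=\{z:\|z\|_1\le L\ip{u}{z}\}
\end{equation}
contains $u$, and projection onto it is a convex quadratic program. If $\|z\|\le1$ and $\|z\|_1\le L$, then $\ip gz\le Lt+\|(|g|-t)_+\|$ for every $t\ge0$. Also $\E(|g_1|-t)_+^2\le e^{-t^2/2}$. Taking $t^2=2\log(2+n/L^2)$ gives
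\begin{equation}\label{l1width}
\omega^2(\Q_{u,L}\cap\Bc^n)\le\omega^2\big(\{z\in\Bc^n:\|z\|_1\le L\}\big)\le CL^2\log(2+n/L^2).
\end{equation}
\end{itemize}

\section{Theoretical results for dithered Projected Wirtinger Flows}
Write $\dist(z,x)=\min(\|z-x\|,\|z+x\|)$.

\subsection{Global convergence with (non)convex regularizers}
\begin{theorem}\label{main}
There are numerical constants $\nu,c_1,c,C>0$ for which the following holds. Let $x\ne0$, let $\K\ni x$ be any closed set, and let $\Q$ be an enclosing cone. Fix a unit vector $u\in\Q$ with $\rho:=\ip ux/\|x\|>0$. Assume
\begin{equation}\label{samples}
m\ge C(m_0+d),
\end{equation}
and run dithered PWF with $T=\lceil c_1\log m\rceil$. Then, with probability at least $1-Ce^{-cm\rho^2}$,
\begin{equation}\label{rate}
\|z_{T+j}-x\|\le2^{-j}\|x\|\qquad\text{for all }j\ge0 .
\end{equation}
\end{theorem}

Theorem 5.3 of \cite{Sol} needs an initial correlation above $0.997$. Here a large constant times $m^{-1/2}$ is enough. Put differently, failure probability $p\le1/2$ requires $m\gtrsim m_0+d+\rho^{-2}\log(1/p)$, so the quality of the start enters \emph{additively}. Relative error $\varepsilon$ is reached in $O(\log m+\log(1/\varepsilon))$ iterations.

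\subsection{Random starts, weak anchors and sparse signals}
When several runs are made on the same data, let $\hat z_j$ be the one among their iterates $z_{T+j}$ with the smallest loss $\LA$. We say that the runs \emph{recover} $x$ if $\dist(\hat z_j,x)\le20\cdot2^{-j}\|x\|$ for all $j\ge1$.

\begin{corollary}[Convex cones need no initialization]\label{cones}
Let $\K$ be any closed convex cone containing $x$, and let $m\ge Cm_0$. Draw independent $g_1,\dots,g_N\sim\mathcal N(0,I_n)$. Run dithered PWF with $\Q=\K$ from the direction of each nonzero vector $\Pc_\K(\pm g_i)$. These runs recover $x$ except with probability
\[
C\min\big\{\sqrt{m_0/m},\ N^{-10}+e^{-cm}\big\}.
\]
\end{corollary}

Thus two runs succeed with probability $0.99$ using $O(m_0)$ measurements. For convex cones with an efficient projection, the statistical and computational sample complexities of phase retrieval agree up to a constant.

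\begin{corollary}[Any regularizer, any positive correlation]\label{anchor}
Let $\K\ni x$ be closed, let $u_0$ be a fixed unit vector with $\ip{u_0}{x}\ge\rho_0\|x\|>0$, and define $\Q$ by \eqref{anchorcone}. If $m\ge C(1+m_0)/\rho_0^2$, then dithered PWF started from the direction of $\Pc_\Q(u_0)$ obeys \eqref{rate} with probability at least $1-Ce^{-cm\rho_0^2}$.
\end{corollary}

For convex $\K$, projection onto this cone is a convex program. For nonconvex $\K$ it may be harder than projection onto $\K$. For sparse signals the explicit cones \eqref{sparsecone} avoid this issue, and no anchor is needed. Let $\|x\|_{(k)}$ be the sum of the $k$ largest magnitudes among the entries of $x$.

\begin{corollary}[Sparse phase retrieval]\label{sparse}
Let $\K$ be the set of $s$-sparse vectors, let $x\in\K$, and let $1\le k\le s$. Choose $L\ge\sqrt k\,\|x\|_1/\|x\|_{(k)}$; the value $L=s/\sqrt k$ is always admissible. For each $u\in\mathcal U_k$, run dithered PWF from $u$ with $\Q=\Q_{u,L}$. If
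\[
m\ge C\big(s\log(en/s)+L^2\log(2+n/L^2)\big),
\]
then these at most $(2n)^k$ runs recover $x$ with probability at least $1-C\exp(-cm/\min\{s,L^2\})$.
\end{corollary}

With $k=1$, any fixed $s$-sparse signal is recovered in polynomial time from $O(s^2\log(2+n/s^2))$ measurements. The optimal number $O(s\log(en/s))$ suffices whenever $\|x\|_1\le\sqrt s\,\|x\|_\infty$. When $s\asymp\sqrt n$, a large constant $k$ makes $m$ an arbitrarily small constant multiple of $s^2$, still in polynomial time.

\subsection{A matching lower bound}
The term $d$ in \eqref{samples} cannot be removed, even for convex $\K$.

\begin{theorem}\label{lower}
Let $\ell\ge2$, $C\log\ell\le k\le\ell$ and $n\ge C\ell^2$. There are a random signal $x$ independent of $A$, a compact convex set $\K\ni x$ with enclosing cone $\Q=\R_+\K$, and a fixed unit vector $u\in\Q$ with the following property. Consider any randomized algorithm that receives $u$, $A$ and $y$, with $m\le c\ell$, and accesses $\K$ and $\Q$ only through at most $e^{ck/\log\ell}$ evaluations of $\Pc_\K$ and $\Pc_\Q$. With probability at least $0.9$,
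\[
m_0\le Ck,\qquad d\le C\ell,\qquad \rho^2\ge k/(5\ell),
\]
and yet its output $\hat z$ obeys $\dist(\hat z,x)\ge\|x\|/3$.
\end{theorem}

Theorem \ref{main} solves these instances to any fixed accuracy with $O(\ell)$ measurements and $O(\log\ell)$ projections. With a smaller constant multiple of $\ell$ measurements, superpolynomially many projections are needed once $k\gg\log\ell\cdot\log n$. In this sense both $m_0+d$ and $m_0/\rho_0^2$ are optimal in the worst case.

\section{Discussion and prior art}
The closest result is \cite[Theorem 5.3]{Sol}. Our final phase is that algorithm, and Lemma \ref{local} is a version of that theorem, reproved for completeness. The new part is the passage from correlation $m^{-1/2}$ to a neighborhood of $x$.

Random initialization has mostly been studied without constraints. Chen, Chi, Fan and Ma \cite{CCFM} treat the intensity loss with $n\,\mathrm{polylog}(m)$ measurements. For the amplitude loss, Tan and Vershynin \cite{TV} use a fresh sample at each step, and Li, Peng, Xia and Huang \cite{LPXH} use resampling with $m\gtrsim n\log^2n\log^3m$. In the regime $m\asymp n$, Chen, Shen and Xu \cite{CSX} obtain sharp thresholds for randomly initialized approximate message passing, and Kova\v{c}evi\'c et al.\ \cite{KJWSM} analyze full-batch gradient descent for a truncated quadratic model. These results do not reach $m\ll n$. Global guarantees with $m\ll n$ are known for priors given by random neural networks \cite{HLV}.

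Deshpande, Montanari and Richard \cite{DMR} gave evidence that principal component analysis is tractable over convex cones. Their analysis of projected power iteration assumes a correlated start; see also \cite{YN}. We take from this line of work the idea that projection onto a convex cone cannot reduce the signal component. To our knowledge, Corollary \ref{cones} is the first guarantee for all convex cones at the optimal sample size with no assumption on the start.

For sparse phase retrieval with Gaussian measurements, the best worst-case polynomial-time bound we know of is $s^2\log n$ \cite{LV,CLM}; see \cite{CM} for a recent account. Signal-dependent bounds of order $s\log n\cdot\|x\|^2/\|x\|_\infty^2$ appear in \cite{WR,CLY} and are refined in \cite{XZW}. For signals with entries of equal magnitude, none of them goes below $s^2\log n$. Corollary \ref{sparse} with $k=1$ improves this worst case, and its signal-dependent parameter obeys $\|x\|_1^2/\|x\|_\infty^2\le s\|x\|^2/\|x\|_\infty^2$. Our worst-case rates are the analogues of those obtained for sparse PCA, by different methods, by Deshpande and Montanari \cite{DM} and Novikov \cite{Nov}. Enumerating sparse sign vectors to trade time for samples comes from that literature \cite{DKWB,Nov}.

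Several devices in the proof are borrowed. Truncation follows \cite{CC}, and isotropic perturbation of gradient steps follows \cite{GHJY}. Isolating the signs of $\ip{a_r}{x}$ is an idea of \cite{CCFM}, where it is used to couple nearby trajectories. We compute the conditional law of the signs instead, which needs no stability of the trajectory. The density bound in Lemma \ref{key} is in the spirit of max-information in adaptive data analysis \cite{DFHPRR}. Hiding a spike on a ball, as we do for Theorem \ref{lower}, is a classical source of oracle lower bounds \cite{BGKKLS}.

The results have limits. We do not prove global convergence of the undithered iteration \eqref{pwf}. Our start must be independent of $A$, whereas the local theorem of \cite{Sol} is uniform over its ball. The measurements are real, Gaussian and noiseless, and the constants are not optimized. Finally, our worst-case polynomial-time bound for sparse signals is still quadratic in $s$.

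\section{Proofs}
By scaling, we assume $\|x\|=1$ except in Section \ref{pflower}. Put
\[
\Tc=(\Q\cup\Cc)\cap\Bc^n,\qquad \Zc=\Q\cap2\Bc^n .
\]
Then $\omega(\Tc)\le\sqrt d+\sqrt{m_0}$, and $d\ge1/(2\pi)$ because $x\in\Q$. So \eqref{samples} lets us assume that $m$ exceeds any given constant multiple of $1+\omega^2(\Tc)$.

We now fix the constants. The function $F(t)=\frac2\pi(\arcsin t+t\sqrt{1-t^2})$ has derivative $\frac4\pi\sqrt{1-t^2}$. Hence $F(t)/t$ decreases strictly from $4/\pi$ to $1$ on $(0,1]$. Let $\epsilon=10^{-16}/16$, define $\chi\in(0,1/2)$ by
\[
F(1-\epsilon)=(1+6\chi)(1-\epsilon),
\]
and let $c_1=1/\log(1+\chi)$. Choose $\nu\in(0,1/100]$ so small that $R=\sqrt{(1+40\nu)^2+\nu}$ obeys
\begin{equation}\label{nu}
R^2\le1+2\epsilon,\qquad \frac{1+6\chi}{R}-3\sqrt{\nu/\epsilon}-4\nu\ge1+4\chi .
\end{equation}
A numerical tolerance $\delta\in(0,\nu]$ is chosen in Section \ref{conv}. ``With high probability'' (w.h.p.) means with probability at least $1-Ce^{-cm}$ under \eqref{samples}, with constants that may depend on $\nu$ and $\delta$. This is preserved by a union bound over $\tau\le T$. The symbol $C_\nu$ denotes constants that depend on $\nu$ but \emph{not} on $\delta$.

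\subsection{Formulas for the updates and their conditional means}
Let $\Pi=I-xx^T$, $B=A\Pi$ and $\sigma_r=\sgn\ip{a_r}{x}$. Then $\sigma$, $b$ and $B$ are independent, $\sigma$ is uniform on $\{\pm1\}^m$, and $\lambda$ and $\Ic$ are functions of $b$. For $z\in\R^n$ write $\alpha=\ip xz$ and $w=Bz$, so that $\ip{a_r}{z}=\alpha\sigma_rb_r+w_r$. Let $\phi(t)=\E\sgn(t+\nu\gamma)$ with $\gamma\sim\mathcal N(0,1)$, and define
\begin{align*}
D(z)&=\alpha\Big(1-\frac1m\sum_{r\in\Ic}b_r^2\Big)+\frac1{2m}\sum_{r\in\Ic}b_r^2\big[\phi(w_r/b_r+\alpha)-\phi(w_r/b_r-\alpha)\big],\\
\psi_r(z)&=1_{\{r\in\Ic\}}\Big(\frac{b_r^2}{2}\big[\phi(w_r/b_r+\alpha)+\phi(w_r/b_r-\alpha)\big]-b_rw_r\Big).
\end{align*}
Neither function involves $\sigma$. Put $\alpha_\tau=\ip x{z_\tau}$ and $\theta_\tau=\ip x{v_\tau}$. For $\sigma_r=\pm1$ we have
\[
2\sigma_r\phi(t+\alpha\sigma_r)=\phi(t+\alpha)-\phi(t-\alpha)+\sigma_r\big[\phi(t+\alpha)+\phi(t-\alpha)\big].
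\]
Taking the inner product of \eqref{dither} with $x$ therefore gives
\begin{equation}\label{decomp}
\theta_\tau=D(z_\tau)+\frac1m\ip{\sigma}{\psi(z_\tau)}+\Delta_\tau,
\end{equation}
where
\[
\Delta_\tau=\frac1m\sum_{r\in\Ic}\sigma_rb_r^2\Big(\sgn p_{\tau,r}-\phi\big(\ip{a_r}{z_\tau}/b_r\big)-\nu\gamma_{\tau,r}\Big)+\frac{\lambda}{\sqrt m}\ip{\xi_\tau}{x}.
\]
Condition on $A$ and on the noise of the earlier steps. If $\lambda\le2$, then $\Delta_\tau$ is a sum of independent centered sub-Gaussian variables with total variance proxy at most $C_\nu/m$. Thus
\begin{equation}\label{fresh}
\PP(\lambda\le2,\ \Delta_\tau<-t)\le e^{-cmt^2}\qquad(t>0).
\end{equation}

\subsection{Concentration bounds}
The next two lemmas are standard and are proved in Appendix \ref{app}. They hold for any set $\Tc$ with $0\in\Tc\subset\Bc^n$, provided $m\ge C(1+\omega^2(\Tc))$.

\begin{lemma}\label{rip}
With probability at least $1-Ce^{-cm}$, for all $q,q'\in\Tc$ and all $S\subset\{1,\dots,m\}$,
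\[
\Big|\frac1m\ip{Aq}{Aq'}-\ip q{q'}\Big|\le\delta,\qquad
\|(Aq)_S\|\le\sqrt m\,\big(\delta+3(|S|/m)^{1/4}\big).
\]
The constants depend only on $\delta$.
\end{lemma}

\begin{lemma}\label{lip}
Let $G$ be $A$ or $B$. Let $f_1,\dots,f_m:\R\times[-2,2]\to\R$ be independent random functions, independent of $G$. Suppose $f_r$ is bounded in absolute value by $M_r$ and is $M_r$-Lipschitz in each argument, where the $M_r$ are deterministic and $\sum_rM_r^2\le M^2m$. With probability at least $1-Ce^{-cm}$,
\[
\sup_{z\in2\Tc,\ |\beta|\le2}\Big|\frac1m\sum_{r=1}^m\Big(f_r\big((Gz)_r,\beta\big)-\E f_r\big((Gz)_r,\beta\big)\Big)\Big|\le\delta .
\]
The constants depend only on $\delta$ and $M$.
\end{lemma}

On the event of Lemma \ref{rip} we have $|\lambda^2-1|\le\delta$. Hence $b_r\le2/\nu$ on $\Ic$, and $\Ic$ contains every $r$ with $b_r\le\nu^{-1/2}$. Moreover $|\psi_r(z)|\le4\nu^{-2}+2\nu^{-1}|w_r|$ and $w=Az-\alpha Ax$. So for all $z\in\Zc$ and all $S$,
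\begin{equation}\label{psi}
\|\psi(z)_S\|\le5\nu^{-2}\sqrt m\,\big(\delta+(|S|/m)^{1/4}\big),\qquad \|\psi(z)\|\le10\nu^{-2}\sqrt m .
\end{equation}

\subsection{Cone and projection facts}
The residual $v-\Pc_\Q(v)$ lies in the polar cone of $\Q$ and is orthogonal to $\Pc_\Q(v)$. Since $x\in\Q$, this gives
\begin{equation}\label{cone}
\ip{x}{\Pc_\Q(v)}\ge\ip xv,\qquad \|\Pc_\Q(v)\|=\sup_{q\in\Q\cap\Bc^n}\ip qv .
\end{equation}
For the closed set $\K$, expanding $\|v-\Pc_\K(v)\|^2\le\|v-x\|^2$ gives
\begin{equation}\label{proj}
\|\Pc_\K(v)-x\|^2\le2\ip{\Pc_\K(v)-x}{v-x},\qquad\text{and so}\qquad\|\Pc_\K(v)-x\|\le2\|v-x\| .
\end{equation}

\subsection{Convergence analysis (Proof of Theorem \ref{main})}\label{conv}
We state five lemmas, deduce the theorem, and then prove the lemmas.

\begin{lemma}\label{norm}
W.h.p., $\|z_\tau\|\le1+40\nu$ for all $0\le\tau\le T$.
\end{lemma}

\begin{lemma}\label{drift}
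W.h.p., every $z\in\Q$ with $\|z\|\le1+40\nu$ and $\alpha=\ip xz\ge0$ obeys
\[
D(z)\ge(1+4\chi)\min(\alpha,1-\epsilon).
\]
\end{lemma}

The difficult term in \eqref{decomp} is the second one, since $z_\tau$ depends on $\sigma$. We split $\sigma$ using the vectors
\[
\Lambda_\tau=\nu^{-2}\sum_{k<\tau}\alpha_k(\alpha_k\sigma+\nu\gamma_k),\qquad \bar\sigma_\tau=\tanh\Lambda_\tau\quad\text{(entrywise)}.
\]
The vector $\bar\sigma_\tau$ plays the role of the best prediction of $\sigma$ from the earlier steps.

\begin{lemma}\label{bias}
W.h.p., the following hold for all $z\in\Zc$ and $\tau<T$.
\begin{itemize}
\item[(a)] $|\ip{\sigma}{\psi(z)}|\le\delta m$.
\item[(b)] If $\alpha_0,\dots,\alpha_{\tau-1}$ are nonnegative with sum $H\le1$, then $|\ip{\bar\sigma_\tau}{\psi(z)}|\le C_\nu mH(\delta+H^{1/4})$.
\end{itemize}
\end{lemma}

\begin{lemma}[Key lemma]\label{key}
Let $\rho_\tau=(1+\chi)^\tau\rho/2$, and let $\Ec_\tau$ be the event that
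\begin{itemize}
\item[(i)] $\lambda\ge1/2$ and $\|\psi(z_\tau)\|\le10\nu^{-2}\sqrt m$,
\item[(ii)] $\theta_k\ge(1+\chi)\alpha_k$ for all $k<\tau$, and
\item[(iii)] $\ip{\sigma-\bar\sigma_\tau}{\psi(z_\tau)}<-\chi m\alpha_\tau$.
\end{itemize}
Then $\PP(\Ec_\tau)\le Ce^{-cm\rho_\tau^2}$ for $0\le\tau<T$, with constants independent of $\tau$.
\end{lemma}

\begin{lemma}\label{local}
W.h.p., every $z\in\K$ with $\|z-x\|\le10^{-8}$ obeys $\|\Pc_\K(z-\nabla\LA(z))-x\|\le\frac12\|z-x\|$.
\end{lemma}

We may assume $m\rho^2\ge1$, since otherwise the theorem is vacuous for large $C$. With $C_\nu$ from Lemma \ref{bias}, choose $\alpha_*\in(0,\chi]$, and then $\delta\in(0,\nu]$, so that
\begin{equation}\label{delta}
\delta\le\chi\alpha_*,\qquad C_\nu\big(\delta+(\alpha_*/\chi)^{1/4}\big)\le\chi^2 .
\end{equation}
Work on the event on which the conclusions of Lemmas \ref{rip}, \ref{norm}, \ref{drift}, \ref{bias} and \ref{local} hold and, for every $\tau<T$, the event $\Ec_\tau$ fails and $\Delta_\tau\ge-\chi\min(\rho_\tau,1/2)$. By Lemma \ref{key} and \eqref{fresh}, its complement has probability at most
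\[
Ce^{-cm}+C\sum_{\tau\ge0}e^{-cm\rho_\tau^2}\le C'e^{-c'm\rho^2}.
\]
The last step uses $\rho_\tau^2\ge(1+2\chi\tau)\rho^2/4$ and $m\rho^2\ge1$.

Put $\bar\alpha_\tau=\min(\alpha_\tau,1-\epsilon)$. We prove by induction that
\begin{equation}\label{growth}
\alpha_{\tau+1}\ge\theta_\tau\ge(1+\chi)\bar\alpha_\tau\qquad(0\le\tau<T).
\end{equation}
The first inequality is \eqref{cone}. Suppose \eqref{growth} holds at all times before $\tau$. Since $\alpha_0=\lambda\rho\ge\rho/2$, we get
\begin{equation}\label{mono}
0<\bar\alpha_0\le\dots\le\bar\alpha_\tau,\qquad \bar\alpha_\tau\ge\min(\rho_\tau,1-\epsilon).
\end{equation}
Hence $\Delta_\tau\ge-\chi\bar\alpha_\tau$. Lemmas \ref{norm} and \ref{drift} give $D(z_\tau)\ge(1+4\chi)\bar\alpha_\tau$. By \eqref{decomp}, it remains to show that
\begin{equation}\label{cross}
\frac1m\ip{\sigma}{\psi(z_\tau)}\ge-2\chi\bar\alpha_\tau .
\end{equation}

If $\alpha_\tau\ge\alpha_*$, this follows from Lemma \ref{bias}(a) and \eqref{delta}. If $\alpha_\tau<\alpha_*$, then \eqref{mono} shows that $\bar\alpha_k=\alpha_k$ for all $k\le\tau$. So condition (ii) of Lemma \ref{key} holds, and $H=\sum_{k<\tau}\alpha_k\le\alpha_\tau/\chi\le1$. Lemma \ref{bias}(b) and \eqref{delta} give $\ip{\bar\sigma_\tau}{\psi(z_\tau)}\ge-\chi m\alpha_\tau$. Condition (i) holds by \eqref{psi}. Since $\Ec_\tau$ fails, $\ip{\sigma-\bar\sigma_\tau}{\psi(z_\tau)}\ge-\chi m\alpha_\tau$. Adding the two bounds proves \eqref{cross} and closes the induction.

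The choice of $T$ gives $\rho_T\ge m\rho/2\ge1$, so $\alpha_T\ge1-\epsilon$. By Lemma \ref{norm} and \eqref{nu},
\[
\|z_T-x\|^2\le R^2+1-2(1-\epsilon)\le4\epsilon .
\]
Then \eqref{proj} gives $\|z_{T+1}-x\|\le4\sqrt\epsilon=10^{-8}$, and Lemma \ref{local} yields \eqref{rate}. \qed

\subsubsection{Bounding the iterates (Proof of Lemma \ref{norm})}
By Lemma \ref{rip} and Gaussian concentration, w.h.p.\ we have, for all $\tau<T$,
\[
\Big(\sum_{r\in\Ic}b_r^2\gamma_{\tau,r}^2\Big)^{1/2}\le2\sqrt m,\qquad \sup_{q\in\Q\cap\Bc^n}\ip{\xi_\tau}{q}\le\delta\sqrt m .
\]
Indeed, given $b$, the first quantity is $(\lambda/\nu)$-Lipschitz in $\gamma_\tau$ with mean at most $\lambda\sqrt m$. The second is $1$-Lipschitz with mean $\sqrt d$. Also $|\Ic^c|\le\nu^2m$ by the definition of $\lambda$.

We have $\|z_0\|=\lambda\le1+\delta$. Suppose $z_\tau\in\Zc$. For $q\in\Q\cap\Bc^n$,
\begin{align*}
\ip q{v_\tau}={}&\Big[\ip q{z_\tau}-\frac1m\ip{Aq}{Az_\tau}\Big]+\frac1m\ip{(Aq)_{\Ic^c}}{(Az_\tau)_{\Ic^c}}+\frac1m\sum_{r\in\Ic}b_r\sgn(p_{\tau,r})\ip{a_r}{q}\\
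&-\frac\nu m\sum_{r\in\Ic}b_r\gamma_{\tau,r}\ip{a_r}q+\frac\lambda{\sqrt m}\ip{\xi_\tau}q .
\end{align*}
By Lemma \ref{rip} and Cauchy--Schwarz, the five terms are at most $2\delta$, $2(\delta+3\sqrt\nu)^2\le32\nu$, $1+\delta$, $3\nu$ and $2\delta$. So \eqref{cone} gives $\|z_{\tau+1}\|\le1+40\nu\le2$, and induction finishes the proof. \qed

\subsubsection{The drift towards the signal (Proof of Lemma \ref{drift})}
Let $\bar\alpha=\min(\alpha,1-\epsilon)$. The first term of $D(z)$ is at least $-\delta\alpha\ge-3\delta\bar\alpha$. Since $\phi'\ge0$, the second is at least
\[
\frac12\int_{-\bar\alpha}^{\bar\alpha}\frac1m\sum_{r=1}^mf_r(w_r,\beta)\,d\beta,\qquad
f_r(t,\beta)=1_{\{b_r\le\nu^{-1/2}\}}\,b_r^2\,\phi'(t/b_r+\beta).
\]
Lemma \ref{lip} applies with $G=B$ and $M_r=C_\nu$. Note that $\frac12[\phi(t+\bar\alpha)-\phi(t-\bar\alpha)]=\PP(|t+\nu\gamma|\le\bar\alpha)$. So w.h.p., uniformly in $z$,
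\[
D(z)\ge\E\Big[b_1^2\,1_{\{b_1\le\nu^{-1/2}\}}1_{\{|w_1+\nu b_1\gamma|\le\bar\alpha b_1\}}\Big]-4\delta\bar\alpha,
\]
where $b_1$, $w_1\sim\mathcal N(0,\|z\|^2-\alpha^2)$ and $\gamma\sim\mathcal N(0,1)$ are independent.

Given $b_1\le\nu^{-1/2}$, the variable $w_1+\nu b_1\gamma$ is centered Gaussian with variance at most $\varsigma^2:=R^2-\bar\alpha^2$, and $\varsigma^2\ge\epsilon$. Using $\PP(|\gamma|\le t)\le t$ and $\E b_1^4=3$, the expectation is at least
\[
\E\big[b_1^2\,1_{\{\varsigma|\gamma|\le\bar\alpha b_1\}}\big]-\frac{\bar\alpha}{\varsigma}\E\big[b_1^3\,1_{\{b_1>\nu^{-1/2}\}}\big]\ge F(\bar\alpha/R)-3\bar\alpha\sqrt{\nu/\epsilon}.
\]
Here the first expectation was computed in polar coordinates: it equals $\frac2\pi\int_{-t_0}^{t_0}\cos^2t\,dt$ with $\sin t_0=\bar\alpha/R$. Since $F(t)/t$ is decreasing, $F(\bar\alpha/R)\ge(1+6\chi)\bar\alpha/R$. Now apply \eqref{nu} and $\delta\le\nu$. \qed

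\subsubsection{The predictable part of the signs (Proof of Lemma \ref{bias})}
We first show that w.h.p., for each $e\in\{\sigma,\gamma_0,\dots,\gamma_{T-1}\}$,
\begin{equation}\label{mult}
\|e\|\le2\sqrt m,\qquad \sup_{z\in\Zc}|\ip e{\psi(z)}|\le\delta m .
\end{equation}
Condition on $b$ and on the magnitudes $|e_r|$, assuming $\lambda\le2$ and $\|e\|\le2\sqrt m$, which hold w.h.p. The signs of $e$ remain uniform and independent of $B$. The functions $f_r(t,\beta)=1_{\{r\in\Ic\}}e_rb_r^2\phi(t/b_r+\beta)$ are therefore centered, and they satisfy Lemma \ref{lip} with $M_r=C_\nu|e_r|$. Applied with tolerance $\delta/2$, that lemma bounds the part of $\ip e{\psi(z)}$ involving $\phi$ by $\delta m/2$.

The remaining part is $-\ip{B^Te'}{z}$, where $e'_r=1_{\{r\in\Ic\}}e_rb_r$ and $\|e'\|\le4\sqrt m/\nu$. Given $e'$, the vector $B^Te'$ has the law of $\|e'\|\Pi g$. Now $\sup_{z\in\Zc}|\ip{\Pi g}z|$ is $2$-Lipschitz in $g$ with mean at most $4\sqrt d$, so w.h.p.\ it is at most $\nu\delta\sqrt m/8$. This proves \eqref{mult}, and with it (a).

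For (b), we may assume $H>0$. The definition of $\Lambda_\tau$ and \eqref{mult} give
\[
|\ip{\Lambda_\tau}{\psi(z)}|\le2\nu^{-2}H\delta m,\qquad\|\Lambda_\tau\|\le2\nu^{-2}H\sqrt m .
\]
The set $S=\{r:|\Lambda_{\tau,r}|>\sqrt H\}$ thus has at most $4\nu^{-4}Hm$ elements. From $|\tanh t-t|\le\min(|t|,t^2)$ and \eqref{psi},
\[
|\ip{\bar\sigma_\tau-\Lambda_\tau}{\psi(z)}|\le\|\Lambda_\tau\|\big(\sqrt H\,\|\psi(z)\|+\|\psi(z)_S\|\big)\le C_\nu mH(\delta+H^{1/4}).
\]
Adding the two estimates proves (b). \qed

\subsubsection{Proof of the key lemma (Lemma \ref{key})}
The signs $\sigma$ enter step $k$ only through the noisy vector $\alpha_k\sigma+\nu\gamma_k$ and the single number $\theta_k$. We first freeze the numbers $\theta_k$, and then integrate over their values.

\medskip\noindent\textbf{Step 1: the frozen iteration.}
Fix $t=(t_0,\dots,t_{\tau-1})\in\R^\tau$. Define
\[
z^t_0=\lambda u,\qquad z^t_{k+1}=\Pc_\Q\big(t_kx+\Pi v_k^t\big),
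\]
where $v_k^t$ is computed from $z_k^t$ by \eqref{dither}. Define $\alpha_k^t$, $\Lambda^t_\tau$ and $\bar\sigma^t_\tau$ from these iterates as before. Let $\Ec^t_\tau$ be the event (i)--(iii) for the frozen iterates, with $t_k$ in place of $\theta_k$.

Put $W=(b,B,(\Pi\xi_k)_k)$ and $o_k=\alpha_k^t\sigma+\nu\gamma_k$. The dithered measurements at step $k$ equal $(Bz_k^t)_r+b_ro_{k,r}$, and the vectors $\Pi a_r$ are the rows of $B$. By induction, $z_k^t$ is a function of $W,o_0,\dots,o_{k-1}$.

Given $W$, the vector $\sigma$ is uniform on $\{\pm1\}^m$. Given $W$ and $\sigma$, the density of $(o_0,\dots,o_{\tau-1})$ is a constant times
\[
\prod_{k<\tau}\exp\Big(-\frac{\|o_k-\alpha_k^t\sigma\|^2}{2\nu^2}\Big),
\]
where $\alpha_k^t$ is a function of $W,o_0,\dots,o_{k-1}$. Since $\|\sigma\|^2=m$, this depends on $\sigma$ only through the factor $\exp\ip{\sigma}{\Lambda_\tau^t}$, where $\Lambda^t_\tau=\nu^{-2}\sum_{k<\tau}\alpha_k^to_k$. By Bayes' rule, conditionally on $W,o_0,\dots,o_{\tau-1}$, the signs $\sigma_r$ are independent with means $\bar\sigma^t_{\tau,r}$.

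\medskip\noindent\textbf{Step 2: a tail bound for fixed $t$.}
The same conditioning determines $\psi(z_\tau^t)$, $\alpha^t_\tau$, and whether (i) and (ii) hold. Suppose they do. By \eqref{cone}, $\alpha^t_{k+1}\ge t_k\ge(1+\chi)\alpha_k^t$, and $\alpha_0^t\ge\rho/2$. Therefore
\[
\alpha^t_\tau\ge\rho_\tau,\qquad \alpha_\tau^t\ge(1+\chi)^jt_{\tau-1-j}>0\quad(0\le j<\tau).
\]
The weights $\chi(1+\chi)^{-j-1}$, $j\ge0$, sum to one, so
\[
2(\alpha_\tau^t)^2\ge\rho_\tau^2+\chi\sum_{j<\tau}(1+\chi)^{j-1}t_{\tau-1-j}^2 .
\]
By Hoeffding's inequality and (i), the conditional probability of (iii) is at most $\exp(-2\kappa m(\alpha_\tau^t)^2)$, where $\kappa=\chi^2\nu^4/400$. Hence, for every $t\in\R^\tau$,
\begin{equation}\label{frozen}
\PP(\Ec_\tau^t)\le\exp\Big(-\kappa m\rho_\tau^2-\kappa\chi m\sum_{j<\tau}(1+\chi)^{j-1}t_{\tau-1-j}^2\Big).
\end{equation}

\medskip\noindent\textbf{Step 3: unfreezing.}
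Let $V=(A,(\gamma_k)_k,(\Pi\xi_k)_k)$. The indicator of $\Ec_\tau^t$ is a jointly measurable function $h(V,t)$. The true iterates are the frozen ones at $t=\theta:=(\theta_0,\dots,\theta_{\tau-1})$, so the indicator of $\Ec_\tau$ is $h(V,\theta)$.

Each $\theta_k$ is a function of $V,\theta_0,\dots,\theta_{k-1}$ plus $\lambda\ip{\xi_k}x/\sqrt m$, and $\ip{\xi_k}x$ is a standard Gaussian independent of those variables. So, given $V$, the vector $\theta$ has a density bounded by $(m/(2\pi\lambda^2))^{\tau/2}$. This is at most $m^{\tau/2}$ when $\lambda\ge1/2$, and $h$ vanishes otherwise. By Fubini's theorem and \eqref{frozen},
\[
\PP(\Ec_\tau)\le m^{\tau/2}\int_{\R^\tau}\PP(\Ec^t_\tau)\,dt\le e^{-\kappa m\rho_\tau^2}\prod_{j<\tau}\Big(\frac{\pi}{\kappa\chi(1+\chi)^{j-1}}\Big)^{1/2}.
\]
The powers of $m$ have cancelled. The factors in the product tend to zero as $j\to\infty$, so the product is bounded by a numerical constant, uniformly in $\tau$. For $\tau=0$ there is nothing to freeze, and \eqref{frozen} is already the claim. \qed

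\subsubsection{Local contraction (Proof of Lemma \ref{local})}
W.h.p., at most $10^{-5}m$ of the $b_r$ are below $10^{-5}$. Let $h=z-x\in\Cc$. Then $\nabla\LA(z)=\frac1mA^T(Ah+e)$ with $e_r=\ip{a_r}x-b_r\sgn\ip{a_r}z$. The vector $e$ is supported on $S=\{r:b_r\le|\ip{a_r}h|\}$, where $|e_r|\le2|\ip{a_r}h|$. By Lemma \ref{rip},
\[
|S|\le10^{-5}m+10^{10}\|Ah\|^2\le10^{-4}m .
\]
The new error $h^+=\Pc_\K(z-\nabla\LA(z))-x$ also lies in $\Cc$. By \eqref{proj} and Lemma \ref{rip},
\[
\|h^+\|^2\le2\ip{h^+}{h-\nabla\LA(z)}\le2\big(\delta+2(\delta+0.3)^2\big)\|h^+\|\|h\|\le\tfrac12\|h^+\|\|h\|,
\]
because $\delta\le1/100$. \qed

\subsection{Proofs of the corollaries}
The next lemma justifies selecting the run with the smallest loss.

\begin{lemma}\label{select}
Suppose $\K$ is a convex cone or $\K=-\K$. W.h.p., all $z\in\K$ obey
\[
\dist^2(z,x)/400\le\LA(z)\le\|z-x\|^2 .
\]
\end{lemma}
\begin{proof}
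We have $\big|b_r-|\ip{a_r}z|\big|=\min(|\ip{a_r}{z-x}|,|\ip{a_r}{z+x}|)$. The upper bound follows from Lemma \ref{rip}. For the lower bound, apply Lemma \ref{lip} with $G=A$ to $f(t)=\min\{1,(2-10|t|)_+\}$, whose standard Gaussian mean is at most $0.16$. It shows that for every unit $q\in\Cc$, at most $m/4$ indices have $|\ip{a_r}q|\le1/10$. Under either hypothesis, both $z-x$ and $z+x$ lie in $\Cc\cup(-\Cc)$. So at least $m/2$ of the residuals are at least $\dist(z,x)/10$.
\end{proof}

In Corollaries \ref{cones} and \ref{sparse} it therefore suffices that one run obeys \eqref{rate}.

\begin{proof}[Proof of Corollary \ref{cones}]
Among the vectors $\pm g_i$, take the one with the largest inner product $\zeta$ with $x$. It equals $\zeta x+g'$, where $g'\sim\mathcal N(0,\Pi)$ is independent of all the $\ip{g_i}x$. Let $Y=\|\Pc_\K(g')\|$. By \eqref{cone}, Jensen's inequality and Gaussian concentration, $\E Y\le\sqrt d$ and $\PP(Y>\sqrt d+t)\le e^{-t^2/2}$. Again by \eqref{cone}, the corresponding start has correlation
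\[
\rho\ge\frac{\zeta}{\zeta+Y}\ge\frac12\min(1,\zeta/Y).
\]
Recall that $d\le m_0$, and apply Theorem \ref{main} conditionally on the $g_i$. The failure probability is at most $Ce^{-cm}+C\,\E e^{-cm\zeta^2/Y^2}$.

Since $\zeta\ge|\ip{g_1}x|$, the last expectation is at most $\E Y/\sqrt{2cm}$, which gives the first bound. For the second, outside an event of probability $CN^{-10}$ we have $\zeta^2\ge\log N$ and $Y^2\le2d+40\log N$. Then $m\zeta^2/Y^2\ge\min\{m\log N/(4d),\,m/80\}$, and the claim follows when $m/d$ is large enough.
\end{proof}

\begin{proof}[Proof of Corollary \ref{anchor}]
By \eqref{cone}, $\ip x{\Pc_\Q(u_0)}\ge\rho_0$ and $\|\Pc_\Q(u_0)\|\le1$. Apply Theorem \ref{main} with the bound on $d$ from Section \ref{examples}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{sparse}]
Let $u\in\mathcal U_k$ carry the signs of the $k$ largest entries of $x$ in magnitude, with zero counted as positive. Then $\rho=\ip ux=\|x\|_{(k)}/\sqrt k$, so $x\in\Q_{u,L}$ and $\rho\ge\|x\|_1/L\ge1/L$. Next, $\|x\|_1\le(s/k)\|x\|_{(k)}$, which shows that $L=s/\sqrt k$ is admissible. It also gives
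\[
1\le\|x\|_\infty\|x\|_1\le(s/k)\|x\|_{(k)}^2=s\rho^2 .
\]
Take $\Cc$ to be the cone of $2s$-sparse vectors, whose unit vectors have $\ell_1$ norm at most $\sqrt{2s}$. Then \eqref{l1width} gives $m_0\le Cs\log(en/s)$ and $d\le CL^2\log(2+n/L^2)$. Apply Theorem \ref{main} to this run.
\end{proof}

\subsection{Proof of the lower bound (Theorem \ref{lower})}\label{pflower}
Put $n'=n-1$, $\eta=\sqrt{k/\ell}$ and $\mu=\eta\sqrt{n'}$. In $\R\times\R^{n'}$, let $u=(1,0)$ and $x=(\mu,w)$ with $w\sim\mathcal N(0,I_{n'})$. Define
\[
\K_0=\{\mu\}\times\sqrt k\,\Bc^{n'},\quad \K=\conv(\K_0\cup\{x\}),\quad \Q_0=\R_+\K_0,\quad \Q=\R_+\K=\Q_0+\R_+x .
\]

\noindent\textbf{The parameters.}
We have $k\le\ell\le n'/16$, and $\frac12\sqrt{n'}\le\|w\|\le2\sqrt{n'}$ with probability at least $0.99$. On this event $\rho^2\ge\eta^2/5$. Let $\Cc=\R_+(\K-x)$. Every point of $\Cc\cap\Bc^n$ is $t(0,v-w)$ with $\|v\|\le\sqrt k$ and $0\le t\le4/\sqrt{n'}$, so $\sqrt{m_0}\le4\sqrt k+8$. Every point of $\Q\cap\Bc^n$ is $t(\mu,v)+t'x$ with $\|v\|\le\sqrt k$, $0\le t\le1/\mu$ and $t'\ge0$. Then $\|tv\|\le\sqrt{\ell/n'}$ and $\|t'x\|\le3$, so $\sqrt d\le\sqrt\ell+4$.

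\medskip\noindent\textbf{Queries that reveal nothing.}
Call $v=(v_1,v')$ \emph{blind} if $|\ip{v'}w|\le\sqrt k\,\|v'\|$. The residual of projecting $v$ onto $\K_0$, or onto the circular cone $\Q_0$, has the form $(t_1,t_2v')$ with $t_2\ge0$. If $v$ is blind, the inner product of this residual with $x$ is at most its maximum over $\K_0$. The variational inequality characterizing the projection therefore persists after $x$ is added. So $\Pc_\K(v)=\Pc_{\K_0}(v)$ and $\Pc_\Q(v)=\Pc_{\Q_0}(v)$ for blind $v$.

Fix the algorithm's internal randomness, and run it with $\K_0,\Q_0$ in place of $\K,\Q$. Its queries and its output are then functions of $(A,y)$. If they are all blind, the true run is identical to this one. On the event above, its output obeys
\[
\dist^2(\hat z,x)\ge\|w\|^2-k\ge\tfrac34\|w\|^2\ge\tfrac3{20}\|x\|^2\ge\tfrac19\|x\|^2 .
\]
It remains to show that they are all blind with probability at least $0.95$.

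\medskip\noindent\textbf{The posterior.}
Write $A=[g,A']$, $\Sigma=A'A'^T/n'$ and $\zeta=A'w/\sqrt{n'}$. Observing $y$ is the same as observing $\beta=|\eta g+\zeta|$. Given $A$, we have $\zeta\sim\mathcal N(0,\Sigma)$ and $w=J\zeta+w_0$, where $J=A'^T\Sigma^{-1}/\sqrt{n'}$ and $w_0$ is an independent standard Gaussian vector in $\ker A'$.

Since $\E\|\Sigma-I\|_F^2=m(m+1)/n'$, we have $\|\Sigma-I\|_F\le0.01$ with probability at least $0.99$. In that case $\|J\|\le2$, and by Pinsker's inequality $\mathcal N(0,\Sigma)$ is within total variation distance $0.01$ of $\mathcal N(0,I_m)$. At this cost in probability, we may take $\zeta\sim\mathcal N(0,I_m)$ independent of $A$.

Given $(A,\beta)$, the variables $\eta g_r+\zeta_r\in\{\pm\beta_r\}$ are then independent with means $\beta_r\tanh(\eta g_r\beta_r)$. So $\bar\zeta=\E[\zeta\mid A,\beta]$ obeys $|\bar\zeta_r|\le\eta|g_r|(1+\beta_r^2)$, and $\E\|\bar\zeta\|^2\le C\eta^2m$. As $m\le c\ell$ with $c$ small, with probability at least $0.98$ both $\|\bar\zeta\|\le\sqrt k/4$ and $\max_r\beta_r^2\le C\log\ell$.

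On these events, let $v'$ be a unit vector determined by $(A,\beta)$. The conditional mean of $\ip{v'}w$ is at most $\sqrt k/2$ in absolute value. Its fluctuation is sub-Gaussian with variance proxy $1+4\max_r\beta_r^2\le C\log\ell$. Each query, and the output, therefore fails to be blind with probability at most $2e^{-c'k/\log\ell}$. Since $k\ge C\log\ell$, a union bound over $e^{ck/\log\ell}+1$ vectors costs at most $0.01$ when $c\le c'/2$ and $C$ is large. \qed

\appendix
\section{Proofs of the preliminary lemmas}\label{app}

\subsection{Proof of Lemma \ref{rip}}
The matrix deviation inequality \cite{LMPV} states that, for a bounded set $\mathcal U\ni0$ and $t\ge0$, with probability at least $1-2e^{-t^2}$,
\[
\sup_{v\in\mathcal U}\big|\|Av\|-\sqrt m\|v\|\big|\le C\Big(\omega(\mathcal U)+t\sup_{v\in\mathcal U}\|v\|\Big).
\]
Apply it with $t=c\delta\sqrt m$ to $\Tc+\Tc$ and $\Tc-\Tc$, which have width $2\omega(\Tc)$ and lie in $2\Bc^n$. Polarization gives the first claim.

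For the second, fix $S$ with $|S|=k\ge1$. The function $\sup_{q\in\Tc}\|(Aq)_S\|$ is $1$-Lipschitz in $A$. By the Gaussian Chevet inequality \cite[Section 8.7]{Ver}, its mean is at most $\sqrt k+\omega(\Tc)\le\sqrt k+\delta\sqrt m/2$. It therefore exceeds $\sqrt k+\sqrt{2k\log(em/k)}+\delta\sqrt m$ with probability at most $(em/k)^{-k}e^{-\delta^2m/8}$. Summing over all $S$ gives failure probability at most $me^{-\delta^2m/8}$. Finally, $\sqrt p+\sqrt{2p\log(e/p)}\le3p^{1/4}$ for $0<p\le1$. \qed

\subsection{Proof of Lemma \ref{lip}}
We use symmetrization, contraction and the bounded differences inequality \cite{BLM}. Fix $\beta$, and let $X_\beta$ be the supremum over $z$. The terms $f_r(0,\beta)$ contribute at most $M/\sqrt m$ to $\E X_\beta$. By symmetrization and contraction, with independent random signs $\varepsilon_r$, the terms $f_r(\cdot,\beta)-f_r(0,\beta)$ contribute at most
\[
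\frac4m\,\E\sup_{z\in2\Tc}\Big|\sum_{r=1}^m\varepsilon_rM_r(Gz)_r\Big|\le\frac{16M\omega(\Tc)}{\sqrt m}.
\]
Hence $\E X_\beta\le\delta/4$ when $m\ge C(1+\omega^2(\Tc))$. Changing $f_r$ and the $r$th row of $G$ changes $X_\beta$ by at most $2M_r/m$, so $\PP(X_\beta>\delta/2)\le e^{-\delta^2m/(32M^2)}$. Since $X_\beta$ is $2M$-Lipschitz in $\beta$, a union bound over a grid of spacing $\delta/(4M)$ in $[-2,2]$ finishes the proof. \qed

\end{document}
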